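# A SHORT PROOF OF THE ERROR EXPANSIONS FOR GEOMETRICALLY EXTRAPOLATED KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the bias, variance and mean integrated squared error (MISE) expansions for the distribution function estimator of Fauzi and Maesono (2017). The estimator is written exactly as a linear estimator plus a remainder, and one elementary inequality controls that remainder throughout. The kernel is a continuous symmetric density with finite fourth moment, the density $f$ has three continuous derivatives, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. The published bias expansion is recovered unchanged. The published variance and MISE expansions contain an incorrect constant, and we prove them with the correct one. For the MISE we assume that $f'''$ is square integrable, in place of the published integrability condition, which is shown to be insufficient.

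*Key Words and Phrases:* Bias Reduction, Distribution Function, Geometric Extrapolation, Kernel Method, Mean Integrated Squared Error, Nonparametric Estimation.

## 1. Introduction

Quantiles, survival probabilities and many other quantities are read off from a distribution function. When no parametric model is available, one therefore wants an accurate nonparametric estimate of that function and a reliable formula for its error.

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$. The empirical distribution function $n^{-1}\sum_i I(X_i\le x)$ is unbiased, but it has jumps. Integrating the kernel density estimator of Rosenblatt (1956) and Parzen (1962) gives the smooth estimator of Nadaraya (1964),

$$\hat F_h(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\qquad W(y)=\int_{-\infty}^yK(w)\,dw,\tag{1}$$

with kernel $K$ and bandwidth $h>0$. For smooth $f$ its bias is of order $h^2$. Its pointwise error and its global error $MISE(\hat F_h)=E\int(\hat F_h-F)^2dx$ were studied by Azzalini (1981), Swanepoel (1988) and Jones (1990), among others.

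Several methods lower the bias to order $h^4$. For densities, Schucany and Sommers (1977) combined two bandwidths linearly, while Terrell and Scott (1980) combined them geometrically so as to keep the estimate nonnegative. Jones and Foster (1993) discuss how such constructions are related. For distribution functions, Janssen *et al.* (2007) used a variable bandwidth. Fauzi and Maesono (2017) used the geometric combination

$$\tilde F(x)=[\hat F_h(x)]^{p}\,[\hat F_{ah}(x)]^{1-p},\qquad p=\frac{a^2}{a^2-1},\tag{2}$$

where $a>0$, $a\neq1$, is fixed.

Their derivation of the error of (2) is the only earlier one known to us. It passes through a logarithmic series, an exponential series, two random binomial expansions, an expansion of a quotient and several integrations by parts. The random remainders are handled formally, and the pointwise error terms are then integrated over the real line without a bound in the tails.

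In section 2 we obtain the same expansions from one identity and one inequality, for a symmetric kernel and a three times continuously differentiable density. No series or integration by parts is used, and a single estimate of the remainder serves for both the bias and the variance. The published statements need two repairs: a constant in the variance must be changed, and the MISE formula needs a different integrability condition, for which we take $f'''\in L^2$. Section 3 shows how the corrected constant affects the comparison with (1). All proofs are in the appendices.

## 2. MISE Expansion under Geometric Extrapolation

The idea is that two kernel distribution function estimators always have a bounded ratio. Take $a>1$ and put $V=\hat F_{ah}$ and $D=\hat F_h-\hat F_{ah}$. We shall see that $|D|\le V$ for every sample and every $x$. Since $\tilde F=V(1+D/V)^p$, we have exactly

$$\tilde F=L+R,\qquad L=p\hat F_h+(1-p)\hat F_{ah},\qquad R=V\psi(D/V),\tag{3}$$

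where $\psi(t)=(1+t)^p-1-pt$ is only ever evaluated on $[-1,1]$. We read $0/0$ as $0$, so that $\tilde F=0$ when $V=0$. The estimator $L$ is the combination of Schucany and Sommers, and it also appears in the variance calculation of Fauzi and Maesono. What is added here is the exact remainder and its control through $|D|\le V$.

Our assumptions are the following.

- **A1.** The kernel $K$ is a continuous probability density, symmetric about $0$.
- **A2.** The moment $\mu_4$ is finite, where $\mu_j=\int w^jK(w)\,dw$.
- **A3.** As $n\to\infty$, $h\to0$ and $nh\to\infty$.
- **A4.** The density $f$ has three continuous derivatives.
- **A5.** The integral $\int[f'''(x)]^2dx$ is finite.

Assumptions A1–A4 are those of Fauzi and Maesono, except that $f^{(4)}$ need not exist. Assumption A5 is used only in theorem 2.4. Write

$$b_2=\frac{\mu_2}{2}f',\qquad b_4=\frac{\mu_4}{24}f''',\qquad B=\frac{b_2^2-2b_4F}{2F},$$

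with $B(x)=0$ where $F(x)=0$. The four theorems are numbered as in their paper, and the first concerns the means.

**THEOREM 2.1.** *Let $J_h=E\hat F_h$. Under A1–A4, for each $x$,*

$$[J_h(x)]^p[J_{ah}(x)]^{1-p}=F(x)+a^2h^4B(x)+o(h^4).\tag{4}$$

The estimator itself has the same leading term.

**THEOREM 2.2.** *Under A1–A4, for each $x$,*

$$Bias[\tilde F(x)]=a^2h^4B(x)+o(h^4)+O\Big(\frac1n\Big).\tag{5}$$

For the variance, define

$$r_1=\int yK(y)W(y)\,dy,\qquad r_2=\int y\Big[K(y)W\Big(\frac ya\Big)+\frac1aW(y)K\Big(\frac ya\Big)\Big]dy.$$

**THEOREM 2.3.** *Under A1–A4, for each $x$,*

$$Var[\tilde F(x)]=\frac{F(x)[1-F(x)]}{n}-\frac{2h}{n}\rho f(x)+o\Big(\frac hn\Big),\qquad \rho=\frac{(a^4+a)r_1-a^2r_2}{(a^2-1)^2}.\tag{6}$$

**Remark 1.** The published constant is $\rho^*=[(a^4+1)r_1+a^2r_2]/(a^2-1)^2$. The discrepancy arises in the last step of the published proof: the variance of $\hat F_{ah}$ involves $ah$ rather than $h$, and the covariance enters with a negative sign. Appendix A.5 shows that $r_2>r_1>0$, so

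$$\rho^*-\rho=\frac{(1-a)r_1+2a^2r_2}{(a^2-1)^2}>0 .$$

Thus the formula with $\rho^*$ is false wherever $f(x)>0$.

We now come to the main theorem.

**THEOREM 2.4.** *Under A1–A5, $\int B^2dx$ is finite and*

$$MISE(\tilde F)=a^4h^8\int B^2dx+\frac1n\int F(1-F)\,dx-\frac{2h}{n}\rho+o\Big(h^8+\frac hn\Big).\tag{7}$$

*If $\int F(1-F)\,dx=\infty$, both sides are infinite.*

**Remark 2.** In place of A5, Fauzi and Maesono assume that $\int(f')^2/f\,dx$ and $\int f'''dx$ are finite. With the latter read as a Lebesgue integral, this implies A5 whenever $f'''$ is bounded. In general their condition is insufficient: appendix A.6 gives a density satisfying it for which the MISE is finite but $\int B^2dx=\infty$. Our A5 holds exactly when the two terms $b_2^2/(2F)$ and $b_4$ of $B$ are both square integrable, by (21) below. We make no claim about (7) when neither term is square integrable but their difference is.

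## 3. Comparison Study

The published theorem 2.4 also asserts that $\tilde F$ has a smaller MISE than $\hat F_h$. With the correct constant, this depends on the bandwidth.

**THEOREM 3.1.** *Assume A1–A4, and let $\int(f')^2dx$ and $\int F(1-F)\,dx$ be finite. Then $\rho<r_1$ and*

$$MISE(\hat F_h)-MISE(\tilde F)=h^4\int b_2^2\,dx-\frac{2h}{n}(r_1-\rho)+o\Big(h^4+\frac hn\Big).\tag{8}$$

*Put $\gamma=2(r_1-\rho)/\int b_2^2\,dx$. For all large $n$, the MISE of $\tilde F$ is smaller than that of $\hat F_h$ if $\liminf nh^3>\gamma$, and larger if $\limsup nh^3<\gamma$.*

**Remark 3.** The published condition $\int(f')^2/f\,dx<\infty$ implies $\int(f')^2dx<\infty$, because $\sup f\le\int|f'|\,dx\le\{\int(f')^2/f\,dx\}^{1/2}$. So theorem 3.1 applies under the published assumptions whenever $\int F(1-F)\,dx$ is finite.

For the Gaussian kernel, $r_2=r_1\sqrt{2(1+a^2)}$, which gives table 1. The corresponding entry for $\hat F_h$ is $1$, and a smaller entry means a larger variance.

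Table 1: Second-order variance constants for the Gaussian kernel

| $a$ | 0.25 | 0.5 | 2 | 3 |
|---|---|---|---|---|
| corrected, $\rho/r_1$ | 0.185 | 0.297 | 0.595 | 0.684 |
| published, $\rho^*/r_1$ | 1.246 | 2.592 | 3.294 | 1.910 |

## 4. Conclusion

Geometric extrapolation of kernel distribution function estimators is linear extrapolation plus a remainder that can be bounded at every point and for every sample. This gives the bias and the corrected variance under A1–A4, and the MISE when $f'''$ is also square integrable. At a common bandwidth $h$, the method lowers the order of the bias and slightly raises the variance. Under the conditions of theorem 3.1 it reduces the MISE when $nh^3$ is large enough, and in particular when $h$ is of order $n^{-1/7}$.

## A Appendices

The argument $x$ is usually omitted, and pointwise $O$ and $o$ terms refer to a fixed $x$. The letter $C$ denotes constants depending only on $a$ and $K$, and $\|Y\|_k=(E|Y|^k)^{1/k}$.

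Let $Z$ and $Z'$ have density $K$ and be independent of each other and of the sample. Since $\max(Z,aZ')$ has distribution function $W(y)W(y/a)$,

$$2r_1=E\max(Z,Z'),\qquad r_2=E\max(Z,aZ').$$

Replacing $(h,a)$ by $(ah,1/a)$ turns $r_2$ into $r_2/a$, and leaves $\tilde F$, $a^2h^4$ and $h\rho$ unchanged. We therefore assume $a>1$.

**Smoothing.** For $1\le k\le4$, the remainder after the Taylor polynomial of degree $k$ of $F(x+t)$ is $t^k\omega(t)$, where $\omega(t)\to0$ as $t\to0$. The function $\omega$ is bounded because $F$ is. So dominated convergence gives, whenever $E|Y|^k<\infty$,

$$EF(x-hY)=\sum_{j=0}^k\frac{(-h)^j}{j!}F^{(j)}(x)\,EY^j+o(h^k).\tag{9}$$

As $W((x-X_1)/s)=P(X_1+sZ\le x\mid X_1)$, it follows that for $s\in\{h,ah\}$

$$J_s=EF(x-sZ)=F+s^2b_2+s^4b_4+o(h^4).\tag{10}$$

**The bounded ratio.** Put $\eta_i=W((x-X_i)/(ah))$ and $\delta_i=W((x-X_i)/h)-\eta_i$, whose averages are $V$ and $D$. The number $W((x-X_i)/h)$ lies between $\eta_i$ and $I(X_i\le x)$, and $\eta_i\ge1/2$ when $X_i\le x$. Hence

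$$|\delta_i|\le|I(X_i\le x)-\eta_i|\le\eta_i,\tag{11}$$

which proves $|D|\le V$. The mean of the middle term is the probability that exactly one of $X_1$ and $X_1+ahZ$ is at most $x$. This probability equals

$$m=m(x)=E|F(x-ahZ)-F(x)|.$$

We obtain

$$E\delta_1^2\le E|\delta_1|\le m,\qquad \frac mh\to af\,E|Z|,\qquad\int\frac mh\,dx=aE|Z|.\tag{12}$$

Here the limit follows by dominated convergence, as in (9), and the integral follows from $\int|F(x-t)-F(x)|\,dx=|t|$.

**The inequality.** Since $\psi'(t)/t$ extends continuously to $[-1,1]$, we have $|\psi'(t)|\le C|t|$ and $|\psi(t)|\le Ct^2$ there. Let $|d_j|\le v_j$ and $q_j=d_j/v_j$ for $j=1,2$. Then

$$v_1\psi(q_1)-v_2\psi(q_2)=v_1\{\psi(q_1)-\psi(q_2)\}+(v_1-v_2)\psi(q_2)$$

and $v_1(q_1-q_2)=(d_1-d_2)-q_2(v_1-v_2)$. The mean value theorem gives

$$|v_1\psi(q_1)-v_2\psi(q_2)|\le C\,(|q_1|+|q_2|)\,\big(|d_1-d_2|+|q_2|\,|v_1-v_2|\big).\tag{13}$$

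From now on we write

$$Q=D/V,\qquad d=ED,\qquad v=EV,\qquad q=d/v,\qquad R_0=v\psi(q).$$

### A.1. Proof of Theorem 2.1

The left side of (4) is $v(1+q)^p=EL+R_0$. Since $p+(1-p)a^2=0$ and $p+(1-p)a^4=-a^2$, formula (10) gives

$$EL=F-a^2h^4b_4+o(h^4),\qquad d=(1-a^2)h^2b_2+O(h^4),\qquad v\to F.$$

If $F(x)>0$, then $q=O(h^2)$. Because $\psi''(0)=p(p-1)=a^2/(a^2-1)^2$,

$$R_0=\Big\{\frac{\psi''(0)}2+o(1)\Big\}\frac{d^2}{v}=a^2h^4\frac{b_2^2}{2F}+o(h^4),$$

and (4) follows. If $F(x)=0$, then $F$ vanishes to the left of $x$, so $f=b_2=b_4=0$ at $x$. In that case $0\le v(1+q)^p\le2^pv=o(h^4)$. ∎

### A.2. Proof of Theorem 2.2

If $F(x)=0$, then $0\le E\tilde F\le2^pv=o(h^4)$ as above. At every $x$, inequality (13) gives

$$|R-R_0|\le C(|Q|+|q|)N,\qquad N=|D-d|+|q|\,|V-v|.\tag{14}$$

Let $F(x)>0$. An average of $n$ independent copies of a variable in $[-1,1]$ with variance $\sigma^2$ has fourth central moment at most $3\sigma^4/n^2+4\sigma^2/n^3$. By (12) and $nh\to\infty$, this yields

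$$\|D-d\|_4=O(\sqrt{h/n}),\qquad\|V-v\|_4=O(n^{-1/2}).$$

Hence $\|N\|_4=O(\sqrt{h/n})$. Also $v|Q|\le|D|+|V-v|$, so $\|Q\|_4=O(h^2+n^{-1/2})$. By the Cauchy–Schwarz inequality,

$$\|R-R_0\|_2=O\Big(\frac{h^{5/2}}{\sqrt n}+\frac{\sqrt h}{n}\Big).\tag{15}$$

Since $h^{5/2}/\sqrt n\le h^5+1/n$, we get $E\tilde F=EL+R_0+O(h^5+1/n)$. Together with (4), this is (5). ∎

### A.3. Proof of Theorem 2.3

We write covariances through a maximum, as Chacón *et al.* (2014, equation (2)) do for a single bandwidth. For $s,t\in\{h,ah\}$,

$$W\Big(\frac{x-X_1}s\Big)W\Big(\frac{x-X_1}t\Big)=P\{X_1+\max(sZ,tZ')\le x\mid X_1\}.$$

Therefore, by (9) with $k=1$ and (10),

$$\begin{aligned}n\,Cov(\hat F_s,\hat F_t)&=EF(x-\max(sZ,tZ'))-J_sJ_t\\&=F(1-F)-f\,E\max(sZ,tZ')+o(h).\end{aligned}\tag{16}$$

Since $p^2\cdot2r_1+(1-p)^2\cdot2ar_1+2p(1-p)r_2=2\rho$, the variance of $L$ has the expansion (6).

If $F(x)>0$, the right side of (15) is $o(h/\sqrt n)$ by A3, while $Var(L)=O(1/n)$. So

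$$Var(\tilde F)-Var(L)=2Cov(L,R)+Var(R)=o(h/n).$$

For the remaining points, note that $Var(D)\le m/n$, $Var(V)\le v/n$ and $q^2v\le|d|\le m$. Thus (14) gives, at every $x$,

$$E(R-R_0)^2\le C\,EN^2\le Cm/n.\tag{17}$$

If $F(x)=0$, then $f(x)=0$ and $m=o(h)$. Both $Var(L)$ and $Var(R)$ are then $o(h/n)$, and so is $Var(\tilde F)$. ∎

### A.4. Proof of Theorem 2.4

It remains to justify integrating (5) and (6). We use two standard results.

- *Dominated convergence with varying bounds* (Pratt, 1960). If $|g_n|\le G_n$, if $g_n\to0$ and $G_n\to G$ pointwise, and if $\int G_n\to\int G<\infty$, then $\int|g_n|\to0$.
- *The maximal theorem* (Hardy and Littlewood, 1930). If $g\in L^2(\mathbb R)$, then the function $M_g(x)=\sup_{t\ne0}t^{-1}\int_x^{x+t}|g(y)|\,dy$ belongs to $L^2(\mathbb R)$.

**A bound for the variance.** By monotonicity, $E|F(x-sZ)-F(x)|\le m$ for $0<s\le ah$. So the two terms on the right of the first line of (16) are within $2m$ of $F$ and $F^2$, respectively. Hence

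$$|n\,Cov(\hat F_s,\hat F_t)-F(1-F)|\le4m.\tag{18}$$

To bound $Cov(L,R)$ we delete one observation, a device familiar from the jackknife (cf. Efron and Stein, 1981). Let $R^-$ be $R$ with $\delta_1$ and $\eta_1$ replaced by $0$. It is independent of $X_1$, and (13) with $(d_2,v_2)=(D,V)$ gives

$$|R-R^-|\le\frac Cn\big(|\delta_1|+|Q|\eta_1\big).$$

By symmetry in the observations, $E(|Q|\eta_1)=E(|Q|V)=E|D|\le m$. Since $L$ is the average of the bounded variables $\eta_i+p\delta_i$, symmetry also gives

$$|Cov(L,R)|=|Cov(\eta_1+p\delta_1,\,R-R^-)|\le C\,E|R-R^-|\le Cm/n.$$

With (17) and (18), this proves

$$|n\,Var(\tilde F)-F(1-F)|\le Cm.\tag{19}$$

**A bound for the bias.** Let $M=M_{f'''}$. By A4 and A5, $M$ is finite everywhere and $|f'''|\le M$. Taylor's formula with integral remainder gives

$$\Big|F(x+t)-\sum_{j=0}^3\frac{t^j}{j!}F^{(j)}(x)\Big|\le\frac{t^4}{6}M(x).\tag{20}$$

We now use the usual finite difference argument for Landau–Kolmogorov inequalities. For $t>0$, (20) shows that

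$$2F(x)-5F(x-t)+4F(x-2t)-F(x-3t)$$

is within $25t^4M$ of $t^2f'$. Its absolute value is at most $6F(x)$, because $F$ is nonnegative and nondecreasing. Thus $|f'|\le6F/t^2+25t^2M$, and taking the infimum over $t$ gives

$$b_2^2\le CFM,\qquad\text{hence}\qquad|B|\le CM.\tag{21}$$

In particular $B\in L^2$.

By (20), $|J_s-F-s^2b_2|\le Cs^4M$, so $|EL-F|\le Ch^4M$. The same estimate, with (21) and $v\ge F\cdot P(Z\le0)=F/2$, gives

$$d^2\le Ch^4M\,(v+h^4M).$$

If $v>h^4M$, then $|R_0|\le Cd^2/v\le Ch^4M$. Otherwise $|R_0|\le Cv\le Ch^4M$. By (17), therefore,

$$Bias^2(\tilde F)\le C\,(h^8M^2+m/n).\tag{22}$$

**Integration.** Put

$$g_n=\frac{E(\tilde F-F)^2-a^4h^8B^2-n^{-1}F(1-F)+2hn^{-1}\rho f}{h^8+h/n}.$$

By (5), (6) and A3, $g_n\to0$ pointwise. By (19), (21) and (22),

$$|g_n|\le C\,(M^2+m/h+f).$$

These bounds satisfy Pratt's conditions, by (12) and the maximal theorem. Hence $\int|g_n|\,dx\to0$, which proves (7). ∎

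### A.5. Proof of Theorem 3.1

The first step holds for every $a>0$, $a\ne1$. We have $r_1=E|Z-Z'|/4>0$. The distribution functions $W(y)^2$, $W(y/a)^2$ and $W(y)W(y/a)$ have means $2r_1$, $2ar_1$ and $r_2$. The integral of a difference of two distribution functions is the opposite of the difference of their means. This gives the familiar energy distance identity

$$0\le\int\{W(y)-W(y/a)\}^2dy=2\{r_2-(1+a)r_1\}.$$

Substituting $r_2\ge(1+a)r_1$ in (6) yields $\rho\le ar_1/(1+a)<r_1$.

After the reduction to $a>1$, the standard estimator is one of the two estimators covered by (10), (16) and (18). These formulas, with (5) and (6), show that

$$E(\hat F_h-F)^2-E(\tilde F-F)^2-h^4b_2^2+\frac{2h}n(r_1-\rho)f\tag{23}$$

is $o(h^4+h/n)$ at each $x$. Taylor's formula gives $|J_s-F|\le Cs^2M_{f'}$. Also $|b_2|\le CM_{f'}$ and $|R_0|\le C|d|$. So by (17)–(19), the absolute value of (23) is at most

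$$C\,(h^4+h/n)\,(M_{f'}^2+m/h+f).$$

Integrating as in appendix A.4 proves (8). Since a density cannot be constant, $\int b_2^2\,dx>0$, and the last assertion follows. ∎

### A.6. The Example in Remark 2

Let $\lambda(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density. Take a smooth function $g\not\equiv0$ supported in $(0,1)$ with $\int g=0$, and put

$$f(x)=\lambda(x)+\sum_{k\ge1}e^{-5k}g\big(e^{2k}(x-k)\big).$$

If $g$ and $g'$ are small enough, $f$ is a smooth density with $\lambda/2\le f\le2\lambda$ and $|f'|\le2\lambda$. Moreover $F\ge\lambda/2$. Hence $\int(f')^2/f\,dx$ and $\int F(1-F)\,dx$ are finite, and $b_2^2/F\in L^2$.

The summands have disjoint supports. The third derivative of the $k$th summand has $L^1$ norm proportional to $e^{-k}$, while its $L^2$ norm is a positive constant independent of $k$. So $f'''$ is integrable but not square integrable. The published assumptions therefore hold, and $\int B^2dx=\infty$.

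On the other hand, $|\tilde F-V|\le C|D|$ and $|v-F|\le m$ give $|Bias(\tilde F)|\le Cm$. Since $m\le1$ and $m$ is integrable, the squared bias is integrable. The variance is integrable by (19), whose proof did not use A5. Thus $MISE(\tilde F)$ is finite for every $n$. ∎
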